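# Greedy Aggregation of Time Partitions: Splitting versus Merging

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Segmentation aggregation asks for a partition of a timeline into intervals that minimizes the total disagreement distance to $m$ given partitions. Two greedy heuristics have been proposed for large instances: top-down splitting and bottom-up merging. Both are nearly optimal in experiments. We show that their worst cases are very different. For $m\ge3$, the approximation ratio of top-down splitting lies between $3-4/m$ and $3-6/(2m-1)$, so its best constant guarantee is exactly 3. The ratio of bottom-up merging lies between $m/2$ and $m-1$. When $m$ is unrestricted and the inputs together cut the timeline into $n$ pieces, the worst-case ratio of merging is $\Theta(n)$. This last lower bound holds even if every input has at most one interior boundary.

## 1. INTRODUCTION

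Different algorithms, sensors or days of observation often divide the same timeline in different ways. Mielikäinen, Terzi and Tsaparas [6] introduced *segmentation aggregation* to reconcile such divisions. Two segmentations disagree on a pair of points if exactly one of them separates the pair. The goal is a segmentation with the fewest disagreements, summed over $m$ inputs.

If the input boundaries cut the timeline into $n$ pieces, the dynamic program of [6] finds an optimum in time $O(n^2m)$. For large datasets the same paper proposes two heuristics. GREEDYTD starts from one segment and repeatedly makes the best split. GREEDYBU starts from all the input boundaries and repeatedly makes the best merge. Their reported costs are usually almost optimal, but no guarantee is given for either, and we know of none proved since. We determine how strong such guarantees can be.

As a small example, take a sequence of 192 points and ten inputs. Nine have boundaries $\{0,86,107,192\}$, and the tenth has boundaries $\{0,87,107,192\}$. The majority segmentation costs 106. The best first split, however, is at 87, which only one input proposes. GREEDYTD then adds 86 and 107, and finishes with cost 266. We will see that splitting can never do much worse than this. Merging can, because one segment may grow step by step on both sides of a boundary that almost all inputs support.

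Our contributions, all for the disagreement distance, are the following.

- For $m\ge2$, GREEDYTD is a $\bigl(3-\frac{6}{2m-1}\bigr)$-approximation. For every $m\ge3$ there are inputs with three segments each on which its ratio approaches $3-4/m$.
- For every $m\ge3$, the worst-case ratio of GREEDYBU is between $m/2$ and $m-1$.
- GREEDYBU is always a $24n$-approximation. With sufficiently many inputs, each having at most one interior boundary, its ratio can exceed $n/8-2$. The same instances give ratio $\Omega(N^{1/4})$ on discrete timelines of $N$ points.

Section 2 gives the definitions. Sections 3 and 4 analyze splitting and merging. Section 5 discusses related work, and Section 6 concludes.

## 2. THE PROBLEM AND THE HEURISTICS

### 2.1 Problem definition

The timeline $T$ is a bounded interval. A *segmentation* is a finite set of boundaries that includes both ends of $T$. Consecutive boundaries $l<r$ define a *segment* $(l,r]$. We also regard a segmentation as its set of segments.

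The *disagreement distance* $D(A,B)$ is the area of the set of pairs $x<y$ separated by exactly one of $A$ and $B$. It is a metric. A discrete timeline is the special case of integer boundaries, with each point represented by a unit interval.

PROBLEM 1 (SEGMENTATION AGGREGATION [6]). *Given segmentations $S_1,\dots,S_m$, find a segmentation $A$ minimizing $C(A)=\sum_i D(A,S_i)$.*

We write OPT for the minimum cost. The *union segmentation* is $U=\bigcup_i S_i$. We call its $n$ segments *atoms*.

### 2.2 The greedy algorithms

GREEDYBU starts from $U$ and repeatedly deletes the boundary whose deletion lowers the cost most. GREEDYTD starts from the single segment $T$ and repeatedly inserts the boundary of $U$ whose insertion lowers the cost most. Each stops when no step lowers the cost. Only the first rule is spelled out in [6], which describes the second as similar; we use its direct counterpart.

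We denote the output of either algorithm by $G$. All our results hold for every way of breaking ties.

### 2.3 Affinity

For $x<y$, let $s(x,y)$ be the number of inputs that separate $x$ and $y$. The pair costs $s(x,y)$ if kept together and $m-s(x,y)$ if separated.

DEFINITION 1. *The* affinity *of $x<y$ is $w(x,y)=m-2s(x,y)$. For an interval $X$ to the left of an interval $Y$, let $w(X,Y)=\int_X\int_Y w(x,y)\,dy\,dx$. If both are nonempty, let $\bar w(X,Y)=w(X,Y)/(|X||Y|)$.*

Splitting a segment into $X$ and $Y$ changes the cost by $w(X,Y)$. Merging them lowers the cost by the same amount, which we call the *gain* of the merge.

LEMMA 1. *The average $\bar w(X,Y)$ does not increase when endpoints of $X$ move left or endpoints of $Y$ move right.*

PROOF. Map each old interval affinely onto the new one. This sends every pair $x<y$ to a pair $x'\le x<y\le y'$. An input that separates $x,y$ also separates $x',y'$. □

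## 3. TOP-DOWN SPLITTING

### 3.1 Only first cuts matter

We call a boundary inserted by GREEDYTD a *cut*, and the segment it splits its *parent*. For a current segment $(a,c]$, put $F(t)=w((a,t],(t,c])$. While $t$ ranges over the interior of one atom,
$$F(t)=\sum_i\bigl[2(t-p_i)(q_i-t)-(t-a)(c-t)\bigr],$$
where $(p_i,q_i]$ is the segment of $S_i$ containing $t$, clipped to $(a,c]$. Thus $F$ is continuous and is concave on each atom, so it attains its minimum at a point of $U$.

It follows that $F\ge0$ throughout every final segment. Also, a cut $b$ with parent $(a,c]$ satisfies $F(b)<0$, and $F(b)\le F(t)$ for all $t\in[a,c]$. Cancelling common terms gives
$$w((a,b],(b,t])\le w((b,t],(t,c])\qquad(b\le t\le c),\tag{1}$$
$$w((t,b],(b,c])\le w((a,t],(t,b])\qquad(a\le t\le b).\tag{2}$$

Fix an optimal segmentation $O$. If a segment $J=(l,r]$ of $O$ has a cut in its interior, let $b$ be the earliest one. We call $b$ the *first cut* of $J$ and set $L_J=w((l,b],(b,r])$. If there is no such cut, set $L_J=0$.

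LEMMA 2. $C(G)\le C(O)+\sum_{J\in O}L_J$.

PROOF. Insert the cuts into $O$ in the order in which they were made, and let $\lambda(b)$ be the change in cost caused by $b$. If $b\in O$ then $\lambda(b)=0$. If $b$ is interior to $J=(l,r]\in O$ and has parent $(a,c]$, then
$$\lambda(b)=w\bigl((\max\{a,l\},b],\,(b,\min\{c,r\}]\bigr).$$
For the first cut of $J$ this equals $L_J$.

For a segment $H$ of $G$, let $\Delta(H)$ be the change in cost when the boundaries of $O$ interior to $H$ are inserted into $G$. Computing $C(O\cup G)$ in two ways,
$$C(O)+\sum_b\lambda(b)=C(G)+\sum_{H\in G}\Delta(H).\tag{3}$$
Since $F\ge0$ on $H$, Lemma 1 shows that any two adjacent subintervals of $H$ have nonnegative affinity. So each successive insertion in $H$ has nonnegative cost. Hence $\Delta(H)$ is nonnegative, and is at least the cost of inserting any subset of these boundaries.

Call a cut *harmful* if it is not a first cut and $\lambda(b)>0$. By (3), it suffices to pay for the harmful cuts out of the terms $\Delta(H)$.

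*Assigning the harmful cuts.* Let $b$ be harmful, with $J$ and $(a,c]$ as above. The parent has an endpoint interior to $J$, since $b$ is not a first cut. The parent is not contained in $J$, since then $\lambda(b)=F(b)<0$. Up to reflection, therefore, $l<a<b<r<c$ and $\lambda(b)=w((a,b],(b,r])$.

Suppose that $G$ has a boundary $t\in(b,r]$. Its parent lies in $(b,c]$, so Lemma 1 gives $w((b,t],(t,c])<0$. By (1), $w((a,b],(b,t])<0$. Lemma 1 then gives $\lambda(b)<0$, a contradiction.

So the segment of $G$ that starts at $b$ has $r$ in its interior. We assign $b$ to this segment. In the reflected case we assign $b$ to the segment that ends at $b$. A segment of $G$ can receive only its own endpoints.

*Paying for them.* Suppose $H=(b,g]$ receives a cut. By symmetry, assume that it receives $b$, and that $b$ was made before $g$ if it receives both. Keep the notation $r,c$ for the cut $b$, and put $Y=(b,r]$. Inequality (1) gives
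$$\lambda(b)\le w(Y,(r,c]).$$
If $g=c$, then $H$ receives only $b$, and the right side is at most $\Delta(H)$.

Otherwise $g$ was made after $b$, with parent $(b,c']$ for some $c'\le c$. Put $X'=(g,c']$. Since $w(H,X')<0$, Lemma 1 gives $w(Y,X')<0$ and $w(Y,(c',c])\le0$. Therefore
$$\lambda(b)\le w(Y,(r,g])+w(Y,X').\tag{4}$$
This is at most $\Delta(H)$, which settles the case where $H$ receives only $b$.

Finally, suppose that $H$ also receives $g$. Let $l'\in[r,g)$ be the last boundary of $O$ before $g$, and put $M=(r,l']$ and $Y'=(l',g]$. Then $\lambda(g)=w(Y',X')$. Inequality (2) for $g$, and the inequality $w(H,X')<0$, give
$$\lambda(g)\le w(Y\cup M,Y'),\qquad \lambda(g)\le-w(Y\cup M,X').$$
Average these with weights $|M|/(|Y|+|M|)$ and $|Y|/(|Y|+|M|)$ respectively. Applying Lemma 1 to each term yields
$$\lambda(g)\le w(M,Y')-w(Y,X').$$
Adding (4), we obtain
$$\lambda(b)+\lambda(g)\le w(Y,M\cup Y')+w(M,Y').$$
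The right side is the cost of inserting $r$ and then $l'$ into $H$, so it is at most $\Delta(H)$. □

### 3.2 The cost of the first cuts

For a segmentation $S$, let $\mathrm{join}(S)$ be the area of the pairs that $S$ keeps together and $O$ separates. Let $\mathrm{split}(S)$ be the area of the pairs that $S$ separates and $O$ keeps together. Their sum is $D(S,O)$. For $J\in O$ define
$$Q_J(S)=\sum_{K\in S}\frac{|K\cap J|\,|K\setminus J|\,|J\setminus K|}{|J|}.$$

LEMMA 3. $L_J\le2\sum_i Q_J(S_i)$ *for every $J\in O$.*

PROOF. We may assume that $J=(l,r]$ has a first cut $b$, with parent $(a,c]\supseteq J$. Divide the parent into
$$W=(a,l],\quad X=(l,b],\quad Y=(b,r],\quad Z=(r,c],$$
and let $\alpha=|X|$ and $\beta=|Y|$. Taking $t=r$ in (1) and $t=l$ in (2),
$$L_J\le w(Y,Z)-w(W,Y),\qquad L_J\le w(W,X)-w(X,Z).$$
Multiplying these by $\alpha$ and $\beta$ respectively and adding,
$$|J|L_J\le\bigl[\beta w(W,X)-\alpha w(W,Y)\bigr]+\bigl[\alpha w(Y,Z)-\beta w(X,Z)\bigr].$$

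Now $w(x,y)$ is twice the number of inputs that keep $x,y$ together, minus $m$. The constant cancels in each bracket. The first bracket is therefore the sum, over all segments $K$ of all inputs, of
$$2|K\cap W|\bigl(\beta|K\cap X|-\alpha|K\cap Y|\bigr).$$
Such a term vanishes unless $l$ is interior to $K$. In that case put $v=|K\cap J|$. The last factor is $\beta v$ if $v\le\alpha$, and $\alpha(|J|-v)$ otherwise. In both cases it lies between $0$ and $v(|J|-v)$. So the term is at most $2|K\setminus J|\,|K\cap J|\,|J\setminus K|$.

The second bracket is bounded in the same way by the segments with $r$ in their interior. A segment that occurs in both brackets contains $J$ and contributes zero. □

The next lemma deals with the fact that one input segment can contribute to two segments of $O$.

LEMMA 4. $\sum_{J\in O}Q_J(S)\le\mathrm{join}(S)+\frac14\mathrm{split}(S)$ *for every $S$.*

PROOF. A segment $K\in S$ that meets only one segment of $O$ contributes nothing. Otherwise it contributes only to the first and last segments it meets, say $J$ and $J'$. Put
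$$v=|K\cap J|,\quad v'=|K\cap J'|,\quad h=|K|-v-v',$$
$$\theta=v/|J|,\quad\theta'=v'/|J'|,\quad\sigma=1-\theta-\theta'.$$
The contribution of $K$ is
$$v(h+v')(1-\theta)+v'(h+v)(1-\theta')\le(hv+hv'+vv')+\sigma vv'.$$
The expression $hv+hv'+vv'$ is at most the area of the pairs in $K$ that $O$ separates. These expressions therefore sum to at most $\mathrm{join}(S)$.

Suppose $\sigma>0$. Let $E=v(|J|-v)=v^2(\sigma+\theta')/\theta$ and $E'=v'(|J'|-v')=v'^2(\sigma+\theta)/\theta'$. We have $\sigma+\theta\ge(\sigma+\theta)^2\ge4\sigma\theta$, and likewise for $\theta'$. Hence $EE'\ge16(\sigma vv')^2$, which gives $\sigma vv'\le(E+E')/8$. The terms $\sigma vv'$ thus sum to at most
$$\frac18\sum_{J\in O}\sum_{K\in S}|K\cap J|\,|J\setminus K|=\frac14\,\mathrm{split}(S).\qquad\square$$

THEOREM 1. *For $m\ge2$, GREEDYTD satisfies $C(G)\le\bigl(3-\frac6{2m-1}\bigr)\mathrm{OPT}$.*

PROOF. Write $L=\sum_JL_J$, $C_1=\sum_i\mathrm{join}(S_i)$ and $C_2=\sum_i\mathrm{split}(S_i)$, so that $\mathrm{OPT}=C_1+C_2$. Lemmas 3 and 4 give
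$$L\le2C_1+\tfrac12C_2.$$
A first cut is a boundary of some input. If it divides $J$ into lengths $\alpha$ and $\beta$, then $L_J\le(m-2)\alpha\beta$, while the pairs inside $J$ contribute at least $\alpha\beta$ to $C_2$. Hence
$$L\le(m-2)C_2.$$
Adding $m-2$ times the first bound to $3/2$ times the second gives $(m-\frac12)L\le2(m-2)\mathrm{OPT}$. The theorem follows from Lemma 2. □

### 3.3 A matching example

THEOREM 2. *For every $m\ge3$ and $\varepsilon>0$, there are $m$ inputs with three segments each on which GREEDYTD has ratio at least $3-4/m-\varepsilon$.*

PROOF. Let $\alpha>0$, $z=(m-2+m\alpha)/2$ and $p=z+\alpha$. Take consecutive atoms $W,X,Y,Z$ of lengths $p,\alpha,1,z$, separated by boundaries $l,b,r$. Let $m-1$ inputs equal $A=\{W,X\cup Y,Z\}$, and let the last input be $\{W\cup X,Y,Z\}$.

Points of $X$ and $Y$ have affinity $m-2$. Points of $W$ and $X$ have affinity $2-m$. All other pairs from different atoms have affinity $-m$. At the first step $F(r)<0$, and
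$$F(b)-F(l)=\alpha\bigl[(m-2)(1+p)-mz\bigr]=-2\alpha^2,$$
$$F(b)-F(r)=(m-2)\alpha-m(p-z)=-2\alpha.$$
So $b$ is cut first. The cuts $l$ and $r$ follow, since $w(W,X)$ and $w(Y,Z)$ are negative.

We have $C(A)=\alpha(p+1)$ and $C(G)=C(A)+(m-2)\alpha$. The ratio is at least $1+(m-2)/(p+1)$, which tends to $3-4/m$ as $\alpha\to0$. □

## 4. BOTTOM-UP MERGING

In both constructions below, a central segment, the *core*, absorbs the whole timeline, although nearly all inputs separate its far left from its far right. The difficulty is to keep the core balanced. Growth on one side makes further growth on that side more attractive, and the lengths of the atoms must counter this effect.

### 4.1 Dependence on the number of inputs

THEOREM 3. *For every $m\ge3$, the supremum of the ratio of GREEDYBU over instances with $m$ inputs lies between $m/2$ and $m-1$.*

PROOF. A pair separated by $s\ge1$ inputs costs $m-s\le(m-1)\min\{s,m-s\}$ in $U$, and all other pairs cost nothing in $U$. Every segmentation pays at least $\min\{s,m-s\}$ for such a pair. Hence $C(G)\le C(U)\le(m-1)\mathrm{OPT}$.

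For the lower bound, take a central interval $M$ of length $4(m-2)$. On each side attach an *arm* whose atoms have lengths $1,\frac12,\dots,\frac1q$, going outward. The inputs, described by their interior boundaries, are:

- one with no boundary;
- one with all boundaries of the left arm, including the left end of $M$, and one that is its mirror image;
- $\lfloor(m-3)/2\rfloor$ with only the left end of $M$, and as many with only the right end;
- if $m$ is even, one with only the midpoint of $M$.

Points in different atoms of one arm have affinity $m-2$. Points in opposite arms have affinity $2-m$. For odd $m$, an arm point has affinity 1 with every point of $M$. For even $m$, it has affinity 2 with the nearer half of $M$ and 0 with the farther half.

We measure gains in units of $m-2$. For even $m$, the halves of $M$ merge first: their gain is $4(m-2)^2\ge16$, and every other gain is at most 4. For odd $m$, the interval $M$ is already an atom.

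Suppose the core consists of $M$, a length $x$ of one arm and a length $y$ of the other. Absorbing the next atom of the first arm, of length $z$, gains $z(4+x-y)$. Merging two adjacent arm atoms gains the product of their lengths.

Assume inductively that the core holds $k-1$ atoms of each arm and that all other arm atoms are unmerged. Absorbing either $k$-th atom gains $4/k$. Every other gain is at most $1/(k(k+1))$, so one of the two is absorbed. Absorbing the other then gains $(4-1/k)/k\ge3/k$. Continuing on the same side, if possible, gains $(4+1/k)/(k+1)$, and
$$\frac{4-1/k}{k}-\frac{4+1/k}{k+1}=\frac{2-1/k}{k(k+1)}>0.$$
So the other $k$-th atom is absorbed next. By induction, $G$ is a single segment.

Let $h=\sum_{k\le q}1/k$. Pairs in opposite arms cost $(m-1)h^2$ in $G$, and pairs within the arms cost $h^2-\sum_{k\le q}1/k^2$ in total. Thus $C(G)\ge mh^2-2$.

Now consider the segmentation that cuts only at the left end of $M$. It pays $h^2$ for opposite arms, at most $h^2$ within the arms, and at most $m|M|(2h+|M|)$ for pairs that meet $M$. As $q\to\infty$ we have $h\to\infty$, and the resulting lower bound on the ratio tends to $m/2$. □

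### 4.2 Inputs with one boundary

The previous construction needs many atoms, and two of its inputs have many boundaries. The next one uses few atoms and very simple inputs, at the price of a larger $m$.

THEOREM 4. *For every integer $q\ge3$ there is an instance on a discrete timeline of $N=2q^4$ points, with $n=2q-1$ atoms and at most one interior boundary per input, on which GREEDYBU has ratio greater than $q/4-2$.*

PROOF. We describe the inputs by their relative frequencies, and divide all affinities and costs by $m$.

*The inputs.* For $0\le k\le q$ let $t_k=(-1)^kk(k+1)/2$. For $k\ge1$, let $I_k$ be the interval between $t_{k-1}$ and $t_k$. These intervals are nested, and $|I_k|=k^2$. The timeline is $I_q$. For $k\ge2$, the *block* $R_k=I_k\setminus I_{k-1}$ has length $2k-1$. Successive blocks lie on opposite sides of $I_1$.

A fraction $\mu_j$ of the inputs cuts only at $t_j$, where
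$$\mu_0=\mu_1=\frac14,\qquad\mu_j=\frac1{j(j+1)}\quad(2\le j<q),\qquad\mu_q=\frac1q.$$
The inputs for $j=q-1$ and $j=q$ have no interior boundary. For $1\le k<q$ we have
$$\sum_{j>k}\mu_j=\frac1{k+1},\qquad\sum_{j\le k}\mu_jt_j=\frac{(-1)^k}4.$$

Fix a point of $R_{k+1}$ and integrate its affinity over $I_k$. An input with $j>k$ contributes $k^2$. An input with $j\le k$ contributes $|t_j-t_{k-1}|-|t_j-t_k|=2(-1)^kt_j-k$. The weighted total is
$$\frac{k^2}{k+1}+\Bigl(\frac12-\frac{k^2}{k+1}\Bigr)=\frac12.\tag{5}$$
For a point of $R_{k+2}$, the contributions with $j\le k$ change sign. The total is then
$$\frac{2k^2}{k+1}-\frac12<2k.\tag{6}$$

*The gates.* Divide each block $R_j$ into an inner *gate* of length $e_j\in(0,1]$ and an outer *body*. For now, put these new boundaries in the starting segmentation but give them frequency zero. Merging the gate with its body gains
$$g_j=e_j(2j-1-e_j)\ge(2j-2)e_j.$$
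As $e_j$ goes from 0 to 1, this gain increases from 0 to at least 2, with slope below $2q$. We can therefore choose $e_j$ to be a multiple of $1/(2q^2)$ such that $(q-j)/q<g_j\le(q-j+1)/q$. Then $1>g_2>\dots>g_q>0$.

*The execution.* Suppose the current segments are the core $I_k$ and the gates and bodies of $R_{k+1},\dots,R_q$. This holds initially with $k=1$. Merging the gate of $R_j$ with its inner neighbor gains:

- $e_j/2$ if $j=k+1$, by (5);
- less than $2ke_j$ if $j=k+2$, by (6);
- at most $(2j-5)e_j$ if $j\ge k+3$, because that neighbor lies in $R_{j-2}$.

Each of these gains is below $g_j$. So the unique best step merges the gate and body of $R_{k+1}$. After that, merging $I_k$ with $R_{k+1}$ gains $(2k+1)/2>1$ by (5), while every other gain is still below 1. The core becomes $I_{k+1}$. By induction, $G$ is a single segment.

*The ratio.* Let $A$ cut only at 0. Every disagreement between $A$ and the input that cuts at $t_j$ involves a point between 0 and $t_j$. Hence
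$$C(A)\le q^2\sum_j\mu_j|t_j|=q^2\Bigl(\frac14+\frac{q-2}2+\frac{q+1}2\Bigr)<q^3.$$
On the other hand, $D(G,A)=|t_{q-1}||t_q|=q^2(q^2-1)/4$. The triangle inequality gives
$$\frac{C(G)}{C(A)}\ge\frac{D(G,A)}{C(A)}-1>\frac q4-2.$$

Finally, for each gate boundary add an input that cuts only there. Give these inputs a small positive rational frequency and renormalize. The execution and the ratio bound rest on finitely many strict inequalities, so they persist. Clearing denominators gives an ordinary instance with $2q-1$ atoms. Scaling the timeline by $2q^2$ makes all boundaries integers. □

### 4.3 A matching bound in the number of atoms

We now show that the linear growth in Theorem 4 is the worst possible. Let $d(t,A)$ be the distance from $t$ to the nearest boundary of $A$, and let $\delta(t)=\frac1m\sum_id(t,S_i)$.

LEMMA 5. *If $A'$ arises from $A$ by a merge of positive gain, then $d(t,A')\le d(t,A)+2\delta(t)$ for all $t$.*

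PROOF. Let the merged segments be $(b-\alpha,b]$ and $(b,b+\beta]$. The distance changes only if $b$ is the unique boundary of $A$ nearest to $t$. By symmetry, let $t=b-\xi\alpha$ with $0\le\xi<\frac12$. The old and new distances are
$$d=\xi\alpha,\qquad d'=\min\{(1-\xi)\alpha,\ \beta+\xi\alpha\}.$$

Let $\theta_i$ be the largest $\theta\in[0,1]$ such that $S_i$ has no boundary in the open interval $(b-\theta\alpha,b+\theta\beta)$. Of the pairs joined by the merge, $S_i$ keeps together a fraction at most $\theta_i$. The gain is positive, so the average of the $\theta_i$ exceeds $\frac12$.

If $\theta_i>\xi$, then
$$d(t,S_i)\ge\min\{(\theta_i-\xi)\alpha,\ \theta_i\beta+\xi\alpha\}\ge\frac{\theta_i-\xi}{1-\xi}\,d',$$
where we used $\theta_i\beta+\xi\alpha\ge\theta_id'$. The inequality between the outer terms is trivial if $\theta_i\le\xi$. Averaging gives $2\delta(t)\ge\frac{1-2\xi}{1-\xi}d'$. Adding $d\ge\frac{\xi}{1-\xi}d'$ completes the proof. □

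To convert distances between boundaries into disagreements, fix an optimum $O$ and define
$$\Gamma(A)=\sum_{J=(l,r]\in O}|J|\max\{d(l,A),d(r,A)\}.$$

LEMMA 6. *For every segmentation $A$: (a) $\Gamma(A)\le2D(A,O)$; (b) some segmentation $B$, using only boundaries of $A$, has $D(B,O)\le6\Gamma(A)$.*

PROOF. For $y\in J=(l,r]\in O$, let $\gamma(y)=\max\{d(l,A),d(r,A)\}$. Then $\Gamma(A)=\int_T\gamma$.

(a) Suppose $d=d(l,A)>0$. One segment $K$ of $A$ contains $(l-d,l+d)$. A point $y\in J\cap K$ forms a disagreement with every point of $(l-d,l)$. A point $y\in J\setminus K$ forms one with every point of $(l,l+d)$. The same argument applies at $r$. So each $y$ forms disagreements with a set of length at least $\gamma(y)$. Integrating over $y$ counts every disagreement twice.

(b) Let $\pi$ map each point to its nearest boundary of $A$, with ties going left, and let $B=\pi(O)$. The map $\pi$ is monotone. The segments of $B$ are therefore the nonempty intervals $J^*=(\pi(l),\pi(r)]$ for $J=(l,r]\in O$.

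For every disagreeing pair there is a $J$ such that exactly one of $J$ and $J^*$ contains the pair. Thus
$$D(B,O)\le\sum_J\bigl(|J\setminus J^*||J|+|J^*\setminus J||J^*|\bigr)\le\sum_J|J\triangle J^*||J|+\sum_J|J^*\setminus J|^2.$$
Since $|J\triangle J^*|\le d(l,A)+d(r,A)$, the first sum on the right is at most $2\Gamma(A)$.

The set $J^*\setminus J$ has at most two parts. A part to the left of $J$ must equal $(\pi(l),l]$, because $A$ has no boundary in that interval. For $y$ in this part, the segment of $O$ containing $y$ has its right end in $[y,l]$. The boundary of $A$ nearest to that end is $\pi(l)$, so $\gamma(y)\ge y-\pi(l)$. Hence the squared length of the part is at most twice the integral of $\gamma$ over it.

A part to the right of $J$ is symmetric. It follows that $|J^*\setminus J|^2\le4\int_{J^*}\gamma$. The intervals $J^*$ are disjoint, so the second sum is at most $4\Gamma(A)$. □

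THEOREM 5. *On every instance with $n$ atoms, GREEDYBU satisfies $C(G)\le24n\cdot\mathrm{OPT}$.*

PROOF. Initially $d(t,U)\le\delta(t)$, and there are at most $n-1$ merges. Lemma 5 gives $d(t,G)\le(2n-1)\delta(t)$. By Lemma 6(a),
$$m\Gamma(G)\le(2n-1)\sum_i\Gamma(S_i)\le2(2n-1)\,\mathrm{OPT}.$$

At termination, adjacent segments of $G$ have nonpositive affinity. By Lemma 1, so do any two distinct segments of $G$. Deleting any set of boundaries from $G$ therefore cannot lower its cost. Taking $B$ from Lemma 6(b) with $A=G$,
$$C(G)\le C(B)\le C(O)+mD(B,O)\le\bigl(1+12(2n-1)\bigr)\mathrm{OPT}\le24n\cdot\mathrm{OPT}.\qquad\square$$

## 5. RELATED WORK

The closest work is [6], which supplies the problem and both heuristics. It also states that an optimal aggregate uses only input boundaries. The concavity observation in Section 3.1 is the one-cut version of that fact.

Without the requirement that classes be intervals, the problem is clustering aggregation, also called consensus clustering [3]. That problem is APX-hard for three inputs [2] and admits approximation ratios below 2 [1]. As in any metric median problem, the best input is a $(2-2/m)$-approximation; see [3]. Theorem 2 shows that for every $m\ge3$, GREEDYTD has a worse worst case than this simple rule. The monotonicity behind Lemma 1 is the defining property of Robinson's similarity matrices [7].

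Mathieu, Sankur and Schudy [5] show that greedy merging for online correlation clustering has a competitive ratio linear in the number of vertices. They compare the greedy output with a coarsening of itself, and the last step of Theorem 5 uses the same device. Their vertices are unweighted and arrive in an adversarial order. Here the atoms have arbitrary lengths, and the largest-gain rule dictates the order of the merges.

Top-down and bottom-up methods are also standard for segmenting numerical series [4], and binary splitting goes back at least to Scott and Knott [8]. Terzi and Tsaparas [9] give constant-factor approximations for numerical segmentation by a divide-and-segment method. These works fit a model to data values, and their results do not apply to the disagreement cost.

## 6. CONCLUDING REMARKS

Under the disagreement distance, the best constant guarantee for top-down splitting is exactly 3. Its loss is bounded by that of the first cut in each optimal segment. Bottom-up merging has no constant guarantee. Its worst-case ratio is $\Theta(m)$ as a function of the number of inputs, and $\Theta(n)$ as a function of the number of atoms.

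We have not determined the exact ratios for each fixed $m\ge3$, or the true growth of the merging ratio with the length $N$ of a discrete timeline. The corresponding questions for the entropy distance of [6] also remain open.
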